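# Which noise flattens the Hessian spectrum in overparameterized models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei and Schwab showed that gradient noise moves a model along a valley of minima so as to lower the trace of the Hessian, and that the noise can be redesigned to lower any increasing function of the Hessian eigenvalues. Here we show that their family of designs is complete. Consider any rule that sets the noise variances and the learning rate from the current eigenvalues. Either its drift is, up to speed, one of their gradient flows, or there is an open set of spectra within which it can approximate any path and reproduce any flow without fixed points on a compact manifold. Three nonzero eigenvalues suffice for the second case. We also prove a lower bound, with a sharp local constant, on the time needed to raise all eigenvalues. The second case includes label-noise gradient descent with learning rate $1/\lambda_{\max}$. Its noise is exactly aligned with the Hessian, yet on an explicit four-parameter model its drift sends every nonzero eigenvalue to infinity.

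## 1 Introduction

An overparameterized network has whole valleys of minima, and a noisy optimizer keeps moving along them after the training loss has converged. A central question is whether this motion lowers some measure of sharpness.

Wei & Schwab (2019) found that noise aligned with the Hessian lowers its trace. More generally, noise of variance $\lambda_i\,\partial f/\partial\lambda_i$ along the $i$th eigenvector lowers an increasing function $f$ of the eigenvalues. They proposed this as a way to design optimizers. Blanc et al. (2020), Li et al. (2022) and Shalova et al. (2024) gave rigorous accounts of the slow motion, and Damian et al. (2021) identified the regularizer of label noise at a large constant learning rate. On the negative side, Damian et al. (2021) and Li et al. (2022) gave examples in which the slow motion cycles, and Xu et al. (2026) showed that anisotropic label noise selects sharper minima of linear networks. These examples treat particular models, with noise that is not proportional to the Hessian. They leave open which designs carry a guarantee on every landscape, and how badly and how soon the others can fail.

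In this paper we answer these questions for all rules that depend smoothly on the Hessian spectrum. The answers are governed by one function $\kappa$, computed from the rule and its first derivatives. If $\kappa\equiv0$, the rule has a regularizer, which is essentially unique. Where $\kappa>0$, both the path of the spectrum and the dynamics of the parameters can be prescribed. The least time in which all eigenvalues can rise, near a given spectrum, is exactly $4\pi/(G^2\kappa)$, where $G$ bounds the slope of the eigenvalues along the valley. Two natural algorithms have $\kappa>0$: aligned noise with a curvature-adaptive learning rate, and SGD combined with determinant-decreasing noise of fixed power.

Our tools come from geometry. The condition $\kappa\equiv0$ is Frobenius integrability, and it plays the role that it has in the construction of entropy by Carathéodory (1909) and of utility functions by Debreu (1972) and Hurwicz & Richter (1979). That non-integrability lets one join points by curves on which a one-form has a fixed sign is known; see Cheng et al. (2018) and Caponio et al. (2021). We use the corrugation method (Gromov, 1986), and we take from Tao (2017) the idea of embedding a flow by combining a suitable one-form with the Nash embedding theorem.

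## 2 Main Theorem

We use the valley model of Wei & Schwab (2019). The parameters are $\theta=(x,y)\in\mathbb R^n\times\mathbb R^m$, and
$$L(x,y)=L^*+\frac12\sum_{i=1}^n x_i^2\,\lambda_i(y).\tag{1}$$
The valley is $\{x=0\}$, and $\lambda=(\lambda_1,\dots,\lambda_n)$ lists the nonzero Hessian eigenvalues there.

Fix $0<\bar\lambda\le\infty$. The set $\Omega$ of allowed spectra is either $(0,\bar\lambda)^n$ or its ordered part $\{\bar\lambda>\lambda_1>\dots>\lambda_n>0\}$. A *landscape* is a smooth map $\lambda:\mathbb R^m\to\Omega$, for any $m$. Since $\Omega$ is convex, a smooth map into $\Omega$ given near a compact set extends to a landscape by a cutoff.

A *rule* consists of a smooth learning rate $\eta:\Omega\to(0,\infty)$ and smooth noise variances $c:\Omega\to[0,\infty)^n\setminus\{0\}$. With scale parameters $h,\sigma\in(0,1]$, the iteration is
$$\theta_{k+1}=\theta_k-h\eta_k\big(\nabla L(\theta_k)+\sigma\xi_k\big),\qquad \xi_k=(\bar\xi_k,\hat\xi_k)\in\mathbb R^n\times\mathbb R^m.\tag{2}$$
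Write $\mathbb E_k$ for expectation given the past, which determines $\theta_k$ and $\eta_k$. We assume $\mathbb E_k\xi_k=0$ and
$$\eta_k=\eta+O(|x_k|),\quad \mathbb E_k\bar\xi_{k,i}^{\,2}=c_i+O(|x_k|),\quad \mathbb E_k|\bar\xi_k|^6=O(1),\quad \mathbb E_k|\hat\xi_k|^2=O(|x_k|^2).\tag{3}$$
Here $\eta$ and $c$ are evaluated at $\lambda(y_k)$. The bounds are uniform in $k,h,\sigma$ when $y_k$ is bounded and $x_k$ is small.

We treat two limits together. In the *small-step* limit, which is that of Wei and Schwab, $\sigma=1$ and $h\to0$. In the *small-noise* limit, $h=1$ and $\sigma\to0$, and we require $\eta\lambda_i<2$ on $\Omega$. Define weights $s:\Omega\to\mathbb R^n$ by
$$s_i=\frac{\eta^2c_i}{4\lambda_i}\quad\text{(small step)},\qquad s_i=\frac{\eta^2c_i}{2\lambda_i(2-\eta\lambda_i)}\quad\text{(small noise)}.\tag{4}$$

**Lemma 1.** *Let $y(t)$, $0\le t\le T$, solve*
$$\dot y=b(y):=-\sum_{i=1}^n s_i(\lambda(y))\,\nabla\lambda_i(y),\tag{5}$$
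*and let $\theta_0=(0,y(0))$. In either limit, $\max_{k\le T/(h\sigma)^2}\big(|x_k|+|y_k-y(kh^2\sigma^2)|\big)\to0$ in probability.*

This is a version of the known averaging results that allows an adaptive learning rate. It is proved in Appendix A.1. We call solutions of (5) *trajectories*. A function $F:\Omega\to\mathbb R$ is *monotone for the rule* if $F(\lambda(y(t)))$ is nonincreasing on every trajectory of every landscape.

Let $Ds=(\partial_js_i)$ and $A=Ds-Ds^{\mathrm T}$. The *twist* of the rule is
$$\kappa(\lambda)=\max\big\{v^{\mathrm T}A(\lambda)u:\ |u|,|v|\le1,\ \ u,v\perp s(\lambda)\big\}.\tag{6}$$
The one-form $\omega=\sum_i s_i\,d\lambda_i$ satisfies $d\omega(u,v)=v^{\mathrm T}Au$, so $\kappa=0$ exactly where $\omega\wedge d\omega=0$. This always holds if $n\le2$. Let $U$ be the open set $\{\kappa>0\}$.

**Theorem 1.** *Every rule falls into one of two cases.*

**(I)** *$U$ is empty. Then $s=\tau\nabla f$ on all of $\Omega$, for smooth functions $f$ and $\tau>0$. The function $f$ strictly decreases along every nonconstant trajectory. A continuous function is monotone for the rule if and only if it is a nondecreasing function of $f$.*

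**(II)** *$U$ is nonempty. Then the following hold for every $\epsilon>0$.*

*(a) Let $\Lambda:[0,1]\to U$ be any continuous path. Some landscape with $m=1$ has a trajectory such that $|\lambda(y(t))-\Lambda(t)|<\epsilon$ for all $t$, and $\lambda(y(t))=\Lambda(t)$ at $t=0,1$.*

*(b) Let $X$ be any smooth nowhere-zero vector field on a compact manifold $M$ without boundary, and let $\Lambda:M\to U$ be continuous. There are a smooth embedding $M\subset\mathbb R^m$ and a landscape such that $b=X$ and $|\lambda-\Lambda|<\epsilon$ on $M$. Moreover, $M$ attracts all nearby trajectories exponentially, and $m$ depends only on $\dim M$.*

The number of eigenvalues in (b) does not grow with $M$. A single rule with $n=3$ therefore reproduces every Anosov flow, and also the Turing-complete suspension flow of Tao (2017). Taking $M$ to be a circle shows that no function of the parameters, spectral or otherwise, strictly decreases along all nonconstant trajectories of the resulting landscape.

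**Corollary 1.1 (Completeness of the Wei–Schwab Designs).** *The following are equivalent.*

1. *Some function that is constant on no nonempty open set is monotone for the rule.*
2. *No trajectory ends with every $\lambda_i$ larger than at its start.*
3. *No landscape has a nonconstant periodic trajectory.*
4. *$s=\tau\nabla f$ for some smooth $f$ and $\tau>0$.*

In the small-step limit, condition 4 says that $c_i$ equals $\lambda_i\,\partial f/\partial\lambda_i$ times a positive factor common to all $i$. That factor only changes the speed, so Theorem 2 of Wei and Schwab already contains every design that works. For $c_i=\lambda_i$, case (I) also shows that the trace in their Theorem 1 can be replaced by no continuous spectral function other than a nondecreasing function of the trace.

We discuss the assumptions first and then give the proofs.

### 2.1 Scope of the Assumptions

#### 2.1.1 The Valley

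Model (1) has a flat valley and fixed eigenvectors. Since all our constructions stay inside this model, they are also counterexamples for any larger class of losses. Curvature of the valley and rotation of the eigenvectors play no part in case (II). The landscapes are built for the purpose, and we make no claim that typical training runs behave like them.

#### 2.1.2 The Noise and the Learning Rate

Conditions (3) cover noise injected into the non-degenerate space. They also cover label noise. The loss (1) is, up to $L^*$, the squared error of the outputs $x_i\sqrt{\lambda_i(y)}$ against zero targets. Replacing the targets by $-\sigma\zeta_i$, with fresh independent signs $\zeta_i$ at each step, gives
$$\bar\xi_i=\zeta_i\sqrt{\lambda_i},\qquad \hat\xi=\sum_i\zeta_ix_i\nabla\sqrt{\lambda_i}.$$
Thus (3) holds with $c_i=\lambda_i$.

The full Hessian at $\theta_k$ differs from $\mathrm{diag}(\lambda(y_k),0)$ by $O(|x_k|)$. The learning rate may therefore be computed from the eigenvalues of the actual Hessian at the current iterate.

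#### 2.1.3 Fixed Points

The assumption $X\ne0$ in (b) cannot be dropped. The Jacobian
$$Db=-\sum_is_i\nabla^2\lambda_i-D\lambda^{\mathrm T}Ds\,D\lambda$$
is a symmetric matrix plus a matrix of rank at most $n$. Each of its nonreal eigenvalues thus has geometric multiplicity at most $n$. This excludes a flow that rotates $n+1$ planes at the same speed about a fixed point. An arbitrary flow on $M$ is still a factor of the flow $X+\partial_\phi$ on $M\times S^1$, to which (b) applies.

### 2.2 Proof of Theorem 1

We first determine which curves the spectrum can follow. We write $\mathbf 1=(1,\dots,1)$.

**Lemma 2.** *Along any trajectory, $g(t)=\lambda(y(t))$ satisfies*
$$s(g)\cdot\dot g=-|\dot y|^2.\tag{7}$$
*Conversely, every smooth $g:[0,T]\to\Omega$ with $s(g)\cdot\dot g<0$ arises in this way from a landscape with $m=1$, for which*
$$|\lambda'(y(t))|^2=\frac{|\dot g|^2}{-s(g)\cdot\dot g}.\tag{8}$$

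*Proof.* Equation (7) follows from $\dot g=D\lambda\,\dot y$ and $\dot y=-D\lambda^{\mathrm T}s$. For the converse, put $y(t)=\int_0^t(-s(g)\cdot\dot g)^{1/2}$ and define $\lambda(y(t))=g(t)$. Then $\lambda'=\dot g/\dot y$, which gives (8) and $-s\cdot\lambda'=\dot y$. ∎

Next we construct small loops along which $\omega$ has a fixed sign. Given $\mu\in\Omega$ and $u,v\perp s(\mu)$, let $z(\phi)=u\cos\phi+v\sin\phi$ and
$$\Gamma_\epsilon(\mu,u,v;\phi)=\mu+\epsilon z-\epsilon^2\,\frac{z^{\mathrm T}Ds(\mu)z}{2|s(\mu)|^2}\,s(\mu).$$
We have $s(\Gamma_\epsilon)=s(\mu)+\epsilon Ds(\mu)z+O(\epsilon^2)$ and $s(\mu)\cdot z'=0$. Hence
$$s(\Gamma_\epsilon)\cdot\partial_\phi\Gamma_\epsilon=\epsilon^2\Big(z'^{\mathrm T}Ds\,z-\tfrac12(z^{\mathrm T}Ds\,z)'\Big)+O(\epsilon^3)=\frac{\epsilon^2}{2}\,v^{\mathrm T}A(\mu)u+O(\epsilon^3).\tag{9}$$
The last step uses that the bracket equals $\frac12z'^{\mathrm T}Az$ and that $A$ is antisymmetric. The error is uniform for $(\mu,u,v)$ in compact sets.

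**Lemma 3.** *Let $X$ be a smooth nowhere-zero vector field on a compact manifold $M$, possibly with boundary. Let $g:M\to U$ be smooth, with $s(g)\cdot Xg<0$ on $\partial M$. Then $g$ is a uniform limit of smooth maps $\tilde g:M\to U$ that agree with it on $\partial M$ and satisfy $s(\tilde g)\cdot X\tilde g<0$ everywhere.*

*Proof.* Each point of $U$ has a neighborhood $V\subset U$ carrying smooth vector fields $u,v\perp s$ with $v^{\mathrm T}Au=-2$. To obtain them, take a maximizing pair in (6) at that point, project it onto $s^\perp$ at nearby points, and rescale $v$.

The set $Z=\{s(g)\cdot Xg\ge0\}$ is compact and avoids $\partial M$. Cover it by finitely many open sets $B_j$ in the interior of $M$, small enough that two things hold:

- $g(\overline{B_j})$ lies in such a neighborhood $V_j$, with fields $u_j,v_j$;
- $B_j$ carries a smooth function $t_j$ with $Xt_j=1$, which is possible because $X\neq0$.

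Choose $a_j\in C_c^\infty(B_j)$ with $\sum_ja_j^2>0$ on $Z$. After multiplying them by a large constant,
$$s(g)\cdot Xg-\sum_ja_j^2<0\quad\text{on }M.\tag{10}$$

We modify $g$ on one $B_j$ at a time. At step $j$, replace the current map $g$ on $B_j$ by
$$g_\epsilon=\Gamma_\epsilon\big(g,\ a_ju_j(g),\ a_jv_j(g);\ t_j/\epsilon^2\big).$$
This map is smooth, equals $g$ off the support of $a_j$, and is $g+O(\epsilon)$ uniformly. In $Xg_\epsilon$, differentiating the first three arguments gives $Xg+O(\epsilon)$, and differentiating the phase gives $\epsilon^{-2}\partial_\phi\Gamma_\epsilon$. By (9),
$$s(g_\epsilon)\cdot Xg_\epsilon=s(g)\cdot Xg-a_j^2+O(\epsilon).$$

The constants depend on the earlier steps, so we choose a new $\epsilon$ at each step. We take it small enough to preserve the open conditions $g(M)\subset U$ and $g(\overline{B_l})\subset V_l$ for all $l$. The finitely many errors can be made as small as we wish. The lemma now follows from (10) and compactness. ∎

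*Proof of Theorem 1(II)(a).* Approximate $\Lambda$ uniformly by a smooth path in $U$ with the same endpoints and with velocity $-\mathbf 1$ at both ends. Since $s\cdot\mathbf 1>0$, Lemma 3 applies with $M=[0,1]$ and $X=\partial_t$. Lemma 2 turns the resulting path into a trajectory. ∎

*Proof of Theorem 1(II)(b).* Smooth $\Lambda$ and apply Lemma 3. This gives $g:M\to U$ within $\epsilon$ of $\Lambda$ such that the one-form $\alpha=-s(g)\cdot dg$ satisfies $\alpha(X)>0$. Choose a Riemannian metric on $M$ in which $X\perp\ker\alpha$ and $|X|^2=\alpha(X)$. Then $\langle X,\cdot\rangle=\alpha$.

By Nash (1956), every compact smooth Riemannian manifold has a smooth isometric embedding in some $\mathbb R^m$, with $m$ depending only on its dimension. Identify $M$ with its image. On a thin tubular neighborhood, let $\Pi$ be the nearest-point projection onto $M$, put $R(y)=|y-\Pi y|^2$, and define
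$$\lambda(y)=g(\Pi y)+R(y)\,\mathbf 1.$$

At $y\in M$ we have $\nabla R=0$, and $D\Pi$ is the orthogonal projection onto $T_yM$. For every $w\in\mathbb R^m$ it follows that
$$b\cdot w=-s\cdot D\lambda\,w=\alpha(D\Pi\,w)=X\cdot w.$$
Thus $b=X$ on $M$. Off $M$, the vector $\nabla R=2(y-\Pi y)$ lies in the kernel of $D\Pi(y)$. Therefore
$$\dot R=b\cdot\nabla R=-(s\cdot\mathbf 1)|\nabla R|^2=-4(s\cdot\mathbf 1)R.$$
As $s\cdot\mathbf 1$ is bounded away from zero near $M$, the attraction is exponential. ∎

*Proof of Theorem 1(I).* The Frobenius theorem gives $f$ locally. The signs $s_i\ge0$ will make it global.

Let $\psi:(0,\bar\lambda)\to\mathbb R$ be an increasing diffeomorphism and put $z=\psi(\lambda_n)$. For $j<n$, let $w_j=\psi(\lambda_j)-\psi(\lambda_{j+1})$, or the logarithm of this difference if $\Omega$ is ordered. The coordinates $(w,z)$ identify $\Omega$ with $\mathbb R^{n-1}\times\mathbb R$, and $\psi(\lambda_i)=z+\delta_i(w)$ for smooth functions $\delta_i$. With $a_i=s_i/\psi'(\lambda_i)\ge0$ and $a=\sum_ia_i>0$,
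$$\omega=a\Big(dz+\sum_jp_j\,dw_j\Big),\qquad p_j=\sum_i\frac{a_i}{a}\,\frac{\partial\delta_i}{\partial w_j}.$$

For bounded $w$, each $p_j$ is bounded uniformly in $z$. The fields $Y_j=\partial_{w_j}-p_j\partial_z$, which span $\ker\omega$, are therefore complete. The bracket $[Y_i,Y_j]$ is a multiple of $\partial_z$, and $\omega([Y_i,Y_j])=-d\omega(Y_i,Y_j)=0$ because $\kappa=0$. So the fields commute.

The map
$$(w,f)\mapsto e^{w_1Y_1}\cdots e^{w_{n-1}Y_{n-1}}(0,f)$$
is a diffeomorphism of the form $(w,z(w,f))$ with $\partial z/\partial f>0$. Its inverse defines a function $f$ on $\Omega$ with $Y_jf=0$ and $\partial_zf>0$. Hence $\omega=\tau\,df$ with $\tau=a/\partial_zf>0$.

By (7), $\frac{d}{dt}f=-|\dot y|^2/\tau$, which is negative on nonconstant trajectories. In particular, every nondecreasing function of $f$ is monotone for the rule.

Conversely, let $F$ be continuous and monotone for the rule, and suppose $f(\mu')<f(\mu)$. Along the segment from $\mu$ to $\mu'$ in the coordinates $(w,f)$, the form $\omega$ is negative. By Lemma 2 this segment is the spectrum of a trajectory, so $F(\mu')\le F(\mu)$. By continuity the same inequality holds when $f(\mu')=f(\mu)$. Thus $F$ is a nondecreasing function of $f$. ∎

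*Proof of Corollary 1.1.* In case (I), conditions 1, 3 and 4 are immediate. Condition 2 holds because $\nabla f$ is nonzero with nonnegative entries on the convex set $\Omega$, so raising every eigenvalue raises $f$.

In case (II), part (a) joins any point of a ball in $U$ to any other, which contradicts conditions 1 and 2. Part (b) with $M=S^1$ contradicts condition 3. By (7) it also contradicts condition 4. ∎

## 3 Optimization Dynamics beyond Integrable Noise

By (7), there is no instant at which all eigenvalues are increasing. A rule can raise them all only through a detour in spectrum space. We now find how long the detour must take.

Call a trajectory on $[0,T]$ *sharpening* if $\lambda_i(y(T))>\lambda_i(y(0))$ for every $i$. Rescaling $y$ rescales time, so any lower bound needs a normalization. We say that the trajectory has *slope at most $G$* if $\|D\lambda(y(t))\|_{\rm op}\le G$ throughout. This is a bound on third derivatives of the loss.

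For $\mu\in\Omega$, let $T_r(\mu)$ be the infimum of $T$ over all sharpening trajectories of slope at most $G$ whose spectrum stays within distance $r$ of $\mu$. All landscapes, of all dimensions $m$, are allowed.

**Theorem 2.** *(a) Suppose a sharpening trajectory has slope at most $G$, and its spectrum stays in a convex set on which $\|A\|_{\rm op}\le K$. Then $G^2KT\ge\pi$.*

*(b) If $c_i(\mu)>0$ for all $i$, then*
$$\lim_{r\to0}T_r(\mu)=\frac{4\pi}{G^2\,\kappa(\mu)},$$
*where the right side is infinite if $\kappa(\mu)=0$.*

Thus even an arbitrarily small increase of all eigenvalues takes a fixed positive time. In terms of (2), the threshold in (b) corresponds to $4\pi/(G^2\kappa h^2\sigma^2)$ iterations.

*Proof.* We use a classical isoperimetric inequality, proved for completeness in Appendix A.2. Suppose a closed piecewise smooth curve of length $\ell$ lies in a convex set on which a one-form $\beta$ satisfies $|d\beta(u,v)|\le K|u||v|$. Then
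$$\Big|\oint\beta\Big|\le\frac{K\ell^2}{4\pi}.\tag{11}$$

*Part (a).* Let $g(t)=\lambda(y(t))$ have length $\ell>0$. From (7), $|\dot g|\le G|\dot y|$ and the Cauchy–Schwarz inequality,
$$-\int_g\omega=\int_0^T|\dot y|^2\,dt\ge\frac{\ell^2}{G^2T}.\tag{12}$$
Close the curve by the chord from $g(T)$ to $g(0)$, which has length $\delta\le\ell$. All coordinates decrease along the chord, so $\omega\le0$ there. Now (11) gives $\ell^2/(G^2T)\le K(2\ell)^2/4\pi$, which is (a).

*Lower bound in (b).* We multiply $\omega$ by a positive function to remove the part of $A$ that does not contribute to $\kappa$. Let
$$w=\frac{A(\mu)s(\mu)}{|s(\mu)|^2},\qquad \beta=e^{w\cdot(\lambda-\mu)}\,\omega.$$
At $\mu$, the matrix of $d\beta$ is $A+sw^{\mathrm T}-ws^{\mathrm T}$. Since $w\perp s$, this antisymmetric matrix annihilates $s$. As a bilinear form on $s^\perp$ it agrees with $A$. Its norm is therefore $\kappa(\mu)$, and (11) holds on the ball of radius $r$ with $K=\kappa(\mu)+O(r)$.

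Let $a=\frac12\min_is_i(\mu)>0$. For small $r$, the chord contributes at least $a\delta$ to $-\oint\beta$. Since $\delta\le2r$, this is at least $\delta^2/(2r/a)$. Using (12) and then Cauchy–Schwarz,
$$-\oint\beta\ \ge\ \frac{\ell^2}{e^{|w|r}G^2T}+\frac{\delta^2}{2r/a}\ \ge\ \frac{(\ell+\delta)^2}{e^{|w|r}G^2T+2r/a}.$$
The closed curve has length $\ell+\delta$, so (11) yields
$$e^{|w|r}G^2T+\frac{2r}{a}\ \ge\ \frac{4\pi}{\kappa(\mu)+O(r)}.$$
Letting $r\to0$ proves the lower bound.

*Upper bound in (b).* Suppose $\kappa=\kappa(\mu)>0$ and $T>4\pi/(G^2\kappa)$. Since $A$ is antisymmetric, there are orthonormal $u,v\perp s(\mu)$ with $v^{\mathrm T}Au=-\kappa$. Put $\nu=2\pi/T$ and
$$g(t)=\Gamma_\epsilon(\mu,u,v;\nu t)+\epsilon^3t\,\mathbf 1.$$
Then $g(T)-g(0)=\epsilon^3T\,\mathbf 1$. By (9),
$$-s(g)\cdot\dot g=\tfrac12\epsilon^2\nu\kappa+O(\epsilon^3),\qquad|\dot g|^2=\epsilon^2\nu^2+O(\epsilon^3).$$
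For small $\epsilon$, Lemma 2 realizes $g$ by a sharpening trajectory whose spectrum stays within $r$ of $\mu$. By (8), its squared slope tends uniformly to $2\nu/\kappa=4\pi/(\kappa T)<G^2$. Hence $T_r(\mu)\le T$ for every $r>0$. ∎

Lemma 2 also gives the least time in which the spectrum can traverse a given curve with $\omega<0$, at slope at most $G$. It is $G^{-2}\int|\dot g|^2/(-s\cdot\dot g)\,dt$. This is the length of the curve in a Kropina metric, whose link with time-optimal navigation is described by Yoshikawa & Sabau (2012).

## 4 Extended Analysis and Examples

In this section $\Omega$ is ordered and $n\ge3$. Powers of vectors are taken entrywise, and $\mathrm{vol}(a,b,c)$ is the volume of the parallelepiped spanned by three vectors.

### 4.1 Aligned Noise with an Adaptive Learning Rate

Let $c_i=\lambda_i$, as for label noise, and take the small-noise limit. With a constant learning rate, the rule lowers $-\sum_i\log(2-\eta\lambda_i)$, which is the regularizer of Damian et al. (2021) up to normalization. The guarantee is lost once the learning rate responds to the top eigenvalue or to the trace.

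**Proposition 3.** *Let $q_i=1/(2-\eta\lambda_i)$. For aligned noise in the small-noise limit,*
$$\kappa=\frac{\eta}{|q|}\,\mathrm{vol}(q,q^2,\nabla\eta).\tag{13}$$
*If $\eta$ is a function of $\lambda_1$ alone, or of the trace alone, with nonvanishing derivative, then $U=\Omega$.*

*Proof.* Here $s=\frac12\eta^2q$. Using $\partial_jq_i=q_i^2(\eta\delta_{ij}+\lambda_i\partial_j\eta)$ and $\eta\lambda_iq_i^2=2q_i^2-q_i$, we get
$$Ds=\tfrac12\eta^3\,\mathrm{diag}(q^2)+\eta\big(q^2+\tfrac12q\big)\nabla\eta^{\mathrm T}.$$
For $u,v\perp q$ it follows that
$$v^{\mathrm T}Au=\eta\big[(v\cdot q^2)(u\cdot\nabla\eta)-(u\cdot q^2)(v\cdot\nabla\eta)\big].$$
The maximum of the bracket is the area spanned by the projections of $q^2$ and $\nabla\eta$ onto $q^\perp$. This proves (13).

The $q_i$ are distinct and positive. If $\nabla\eta$ is a nonzero multiple of the first basis vector, the minor formed by the first three rows of $(q,q^2,\nabla\eta)$ is a nonzero multiple of $q_2q_3(q_3-q_2)$. If $\nabla\eta$ is a nonzero multiple of $\mathbf 1$, that minor is a nonzero multiple of a Vandermonde determinant. ∎

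In particular, take $\eta=\gamma/\lambda_1$ with any $0<\gamma<2$. Given any two ordered spectra, there is a landscape on which the drift of label noise carries the first to the second. At a fixed spectrum, (13) gives $\kappa=\Theta(\gamma^3)$ as $\gamma\to0$. The time in Theorem 2(b) is then of order $\gamma^{-3}$, while the trace relaxes on the scale $\gamma^{-2}$. This is why the effect is absent at leading order in the learning rate.

Some adaptive learning rates do keep a regularizer. Put $E=\sum_i\eta\lambda_iq_i$. With $y$ frozen, the stationary variance of $x_i$ is $\sigma^2\eta q_i$. The mean excess loss is then $\sigma^2E/2$, and the mean squared step length is $2\sigma^2\eta E$. If $\eta$ is tuned to satisfy a smooth relation $E=\varphi(\eta)$, then
$$f=-\sum_i\log(2-\eta\lambda_i)-\int^{\eta}\frac{\varphi(t)}{t}\,dt$$
satisfies $\nabla f=\eta q$, so the rule is in case (I). This covers learning rates that hold the mean loss or the mean squared step length constant.

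### 4.2 Unbounded Growth of the Trace in a Toy Model

Take $n=3$, $m=1$, aligned noise and $\eta=1/\lambda_1$, in the small-noise limit. Define
$$q_2=0.85+0.1\cos y,\qquad q_3=0.65+0.1\sin y,\qquad E=2q_2+2q_3-1,$$
$$u(y)=-\frac{y}{4000}-\int_0^y\frac{(\log q_2q_3)'}{E},\qquad \lambda(y)=e^{u(y)}\Big(1,\ 2-\frac1{q_2},\ 2-\frac1{q_3}\Big).$$
Since $\frac12<q_3<q_2<1$, the spectrum is positive and ordered. The loss (1) is an analytic function of four parameters.

**Proposition 4.** *On every trajectory of this model, $\lambda_i(y(t))=\Theta(t)$ as $t\to\infty$, for $i=1,2,3$.*

*Proof.* The vector $q$ of Section 4.1 is $(1,q_2,q_3)$, and
$$q\cdot\lambda'=\lambda_1\big(Eu'+(\log q_2q_3)'\big)=-\lambda_1/4000.$$
Since $s=q/(2\lambda_1^2)$, equation (5) becomes $\dot y=E/(8000\lambda_1)>0$.

As $y$ advances by $2\pi$, the point $(q_2,q_3)$ runs counterclockwise around a disc $B$ of radius $0.1$. By Green's theorem,
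$$\Delta:=u(y+2\pi)-u(y)=-\frac{\pi}{2000}+\iint_B\frac{2(q_2-q_3)}{q_2q_3E^2}\,dq_2\,dq_3.$$
On $B$ we have $q_2>q_3$ and $q_2q_3E^2\le0.95\cdot0.75\cdot2.3^2<4$. Also $\iint_B2(q_2-q_3)=0.004\pi$. Hence $\Delta>\pi/2000$.

We conclude that $\lambda(y+2\pi)=e^{\Delta}\lambda(y)$, so every eigenvalue is $\Theta(e^{\Delta y/2\pi})$. The elapsed time $t=\int8000\lambda_1/E\,dy$ has the same order as $y\to\infty$. ∎

### 4.3 Determinant-Decreasing Noise Added to SGD

Wei and Schwab propose injecting noise to lower the Hessian determinant, which enters the Occam factor of Smith & Le (2018). Consider the damped form $f=\sum_i\log(\lambda_i+\alpha)$, with $\alpha>0$. Their design then calls for variances $\lambda_i/(\lambda_i+\alpha)$. Suppose this noise is scaled to have total variance $P>0$ and is added to independent aligned SGD noise of strength $a>0$:
$$c_i=a\lambda_i+\tau\,\frac{\lambda_i}{\lambda_i+\alpha},\qquad \tau=P\Big/\sum_j\frac{\lambda_j}{\lambda_j+\alpha}.$$
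Take the small-step limit with $\eta=1$. Each of the two terms alone gives a rule in case (I).

**Proposition 5.** *For the combined rule, $U=\Omega$.*

*Proof.* Let $r_i=1/(\lambda_i+\alpha)$. Then $4s=a\mathbf 1+\tau r$ and $4A=r\nabla\tau^{\mathrm T}-\nabla\tau\,r^{\mathrm T}$, with $\nabla\tau=-\alpha\tau^2r^2/P$. As in Proposition 3, $4\kappa=\mathrm{vol}(s,r,\nabla\tau)/|s|$. This is a positive multiple of $\mathrm{vol}(\mathbf 1,r,r^2)$, which is nonzero because the $r_i$ are distinct. ∎

So a noise that always lowers the trace and a noise that always lowers the damped determinant can together raise both, by any factor. The cause is the normalization. If $\tau$ is held constant instead, the sum lowers $a\sum_i\lambda_i+\tau f$.

### 4.4 Realization in a Neural Network

The paths of Theorem 1(II)(a) also occur in a standard architecture with all weights trained.

**Proposition 6.** *Fix a rule, a trajectory on $[0,T]$ of a landscape with $m=1$, and $\epsilon>0$. There are a fully connected network with two tanh layers and one ReLU layer, and a set of $n$ training points, with the following property. On an open set of weights the squared loss has the form (1), and it has a trajectory whose spectrum, after a linear change of time, stays within $\epsilon$ of the given one.*

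The construction is in Appendix A.3.

## 5 Conclusion

We showed that, among rules determined by the Hessian spectrum, the gradient flows of Wei and Schwab are the only drifts with a guarantee on every landscape. For any other rule there is an open set of spectra in which the motion can be prescribed, and the twist gives the exact local delay before all eigenvalues can rise. Exact alignment of the noise with the Hessian does not prevent this when the learning rate follows the curvature. Since the twist needs only first derivatives of the rule, it gives a direct test for new noise designs. How often trained networks make the detours that produce sharpening is an empirical question that we leave open.

## A Appendix

### A.1 Proof of Lemma 1

We use a corrector, as in the perturbed test function method (Kushner, 1984). Put
$$\varepsilon=\sigma\sqrt h,\qquad \Delta=h^2\sigma^2=h\varepsilon^2,\qquad N=\lfloor T/\Delta\rfloor.$$
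In both limits $\varepsilon\to0$. Constants $C$ do not depend on $k,h,\sigma$.

Let $B$ be a closed ball containing the unit neighborhood of the trajectory. There are $r,\beta>0$ such that, for small $\varepsilon$, conditions (3) and $|1-h\eta_k\lambda_i|\le1-\beta h$ hold whenever $|x_k|\le r$ and $y_k\in B$. Let $k_*$ be the first time at which $|x_k|>r$ or $y_k\notin B$, and let $\chi_k$ be the indicator of $\{k<k_*\}$.

*Moments.* The fast variables obey
$$x_{k+1,i}=(1-h\eta_k\lambda_i)x_{k,i}-h\sigma\eta_k\bar\xi_{k,i}.$$
Use $(a+b)^6\le a^6+6a^5b+C(a^4b^2+b^6)$ and then Young's inequality. For $k<k_*$,
$$\mathbb E_kx_{k+1,i}^6\le(1-\beta h)x_{k,i}^6+Ch(\varepsilon^2x_{k,i}^4+\varepsilon^6)\le(1-\beta h/2)x_{k,i}^6+Ch\varepsilon^6.$$
As $x_0=0$ and $\chi_{k+1}\le\chi_k$, induction gives $\|\chi_kx_k\|_{L^6}+\|\chi_kx_{k+1}\|_{L^6}\le C\varepsilon$. Consequently
$$\mathbb E\max_{k\le N\wedge k_*}|x_k|^6\le CN\varepsilon^6\le C\varepsilon^2.\tag{14}$$
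From (2), (3), Hölder's inequality and $\varepsilon\le\sigma$, we also get
$$\|\chi_k(y_{k+1}-y_k)\|_{L^2}+\|\chi_k(x_{k+1,i}^2-x_{k,i}^2)\|_{L^2}\le C\varepsilon\sqrt\Delta.\tag{15}$$

*The corrector.* For $k<k_*$, up to errors $O(h|x_k|^3+\Delta|x_k|)$,
$$\mathbb E_k[y_{k+1}-y_k]=-\frac{h\eta}{2}\sum_ix_{k,i}^2\nabla\lambda_i,$$
$$\mathbb E_k[x_{k+1,i}^2-x_{k,i}^2]=-h\eta\lambda_i(2-h\eta\lambda_i)\,x_{k,i}^2+\Delta\eta^2c_i.$$
On $B$, define
$$Q_i(y)=\frac{\nabla\lambda_i}{2\lambda_i(2-h\eta\lambda_i)}.$$
Extend $Q_i$ to $\mathbb R^m$ by composing with the projection onto $B$. It is bounded and Lipschitz, uniformly in the limit considered. Set
$$D_k=y_{k+1}-y_k-\sum_iQ_i(y_k)\,(x_{k+1,i}^2-x_{k,i}^2).$$
In $\mathbb E_kD_k$ the terms in $x_{k,i}^2$ cancel, leaving
$$\mathbb E_kD_k=\Delta\,b_h(y_k)+O(h|x_k|^3+\Delta|x_k|),\qquad b_h=-\sum_i\eta^2c_iQ_i.\tag{16}$$
By (4), $b_h=b$ in the small-noise limit, and $b_h=b+O(h)$ on $B$ in the small-step limit.

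*Summation.* For $k\le N\wedge k_*$, summation by parts gives
$$y_k-y_0=\sum_{j<k}\mathbb E_jD_j+\sum_{j<k}(D_j-\mathbb E_jD_j)+\sum_iQ_i(y_k)x_{k,i}^2-\sum_{j<k}\sum_i\big(Q_i(y_{j+1})-Q_i(y_j)\big)x_{j+1,i}^2.$$
We bound the four terms in order.

1. Each error in (16), multiplied by $\chi_j$, has $L^1$ norm at most $C\varepsilon\Delta$. These errors total $O(\varepsilon)$.
2. By (15) and Doob's inequality, the maximum of the stopped martingale has $L^2$ norm at most $C\varepsilon\sqrt{N\Delta}=O(\varepsilon)$.
3. The third term tends to zero in probability, uniformly in $k$, by (14).
4. By (15), each summand of the last term, multiplied by $\chi_j$, has $L^1$ norm at most $C\varepsilon^3\sqrt\Delta\le C\varepsilon\Delta$. These total $O(\varepsilon)$.

Therefore $y_k=y_0+\Delta\sum_{j<k}b(y_j)+e_k$, where $\max_{k\le N\wedge k_*}|e_k|\to0$ in probability. Since $b$ is Lipschitz on $B$, the discrete Gronwall inequality gives $\max_{k\le N\wedge k_*}|y_k-y(k\Delta)|\to0$ in probability. Together with (14), this implies $\Pr(k_*\le N)\to0$, and the lemma follows. ∎

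### A.2 The Isoperimetric Inequality

Parametrize the curve at constant speed on $[0,2\pi]$ and write $\gamma(\phi)=\sum_ka_ke^{ik\phi}$. Its harmonic extension $F$ to the unit disc takes values in the convex hull of $\gamma$. The restrictions of $F$ to circles of radius tending to $1$ converge to $\gamma$ uniformly and in $H^1$, so Stokes' theorem applies in the limit. It gives
$$\Big|\oint_\gamma\beta\Big|\le K\iint|\partial_1F||\partial_2F|\le\frac K2\iint|\nabla F|^2=K\pi\sum_k|k||a_k|^2.$$
Finally,
$$\pi\sum_k|k||a_k|^2\le\pi\sum_kk^2|a_k|^2=\frac12\int_0^{2\pi}|\gamma'|^2\,d\phi=\frac{\ell^2}{4\pi},$$
which proves (11). ∎

### A.3 Proof of Proposition 6

Let $J$ be a compact interval containing the given trajectory in its interior, and let $B$ exceed its length. The training inputs are $(\rho,iB)\in\mathbb R^2$ for $i=1,\dots,n$, where $\rho$ will be large. All targets are zero, and the loss is half the sum of squared errors.

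The first hidden layer is one tanh unit with weights $(w,1)$ and zero bias. Put $y=\rho w$. On input $i$ this unit outputs $\tanh(y+iB)$. As $y$ ranges over $J$, these outputs fill $n$ disjoint compact intervals. There are thus smooth functions $P_j:\mathbb R\to\mathbb R$ such that, for $y\in J$,
$$P_j(\tanh(y+iB))=\begin{cases}\sqrt{\lambda_j(y)},&i=j,\\-1,&i\ne j.\end{cases}$$

Networks with one hidden layer and a bounded, nonconstant $C^2$ activation are dense in $C^2$ on compact sets (Hornik, 1991). So we may choose a second tanh layer, followed by $n$ ReLU units whose preactivations approximate $P_1,\dots,P_n$ in $C^2$. The output is a linear combination of the ReLU units, with weights $x_1,\dots,x_n$ and no bias.

Let $W$ collect all hidden weights and biases other than $w$, and let $W_0$ be the values just chosen. For $y\in J$ and $W$ near $W_0$, ReLU unit $j$ is strictly active on input $j$ and strictly inactive on the other inputs. The loss is then exactly
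$$\frac12\sum_ix_i^2\,\tilde\lambda_i(\rho w,W).$$
Neither the smooth function $\tilde\lambda$ nor the neighborhood of $W_0$ depends on $\rho$. The function $\tilde\lambda(\cdot,W_0)$ is as close to $\lambda$ in $C^2(J)$ as we wish. In particular, $\tilde\lambda$ takes values in $\Omega$ if the neighborhood is small.

This loss has the form (1), with valley coordinates $(w,W)$. In the time variable $t'=\rho^2t$, equation (5) reads
$$\frac{dy}{dt'}=-s(\tilde\lambda)\cdot\partial_y\tilde\lambda,\qquad\frac{dW}{dt'}=-\rho^{-2}\,(\partial_W\tilde\lambda)^{\mathrm T}s(\tilde\lambda).$$
First make the approximation accurate, and then take $\rho$ large. By continuous dependence of solutions on the vector field, the solution started at $(y(0),W_0)$ stays as close as we wish to $(y(t'),W_0)$ for $0\le t'\le T$. Its spectrum is therefore within $\epsilon$ of the given one. ∎
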